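# A Short Proof of the Splitting Theorem for Latent Class Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A *latent class* (LC) model describes categorical data as a mixture of components, within each of which the observed variables are independent. Its likelihood can have poor local maxima. One remedy for mixtures is to replace a component by two similar ones and resume the optimisation [10], [4].

Karčiauskas, Jensen and Kočka [6] support this operation with a theorem: a model whose log-likelihood is not maximal can, with probability 1, be improved by a split. Their outline of proof first adjusts the one-variable marginals. It then selects a $2\times2$ subtable with a nonzero contrast and perturbs the parameters according to the sign of that contrast. The probability space is not specified, and the step that appeals to it is asserted without proof. The approach is developed in the thesis [5], whose proofs we have not examined. Our comparison is with [6].

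Splitting has also been analysed through second derivatives, for general mixtures [4], neural networks [9] and univariate Gaussian mixtures [1]. Moving a little weight to a new, possibly distant, component is easier to analyse, because it needs only the directional derivative used by Lindsay [8].

We show that a small split can reproduce such a move *exactly*, when the new component is the old one conditioned on at most two variables. This identity replaces the case distinctions of [6] and leaves the same exceptional models. The idea of perturbing two variables on a square-root scale is taken from [6].

We also prove that the exceptions have probability 0. This is elementary when one of the data and the model is fixed and the other is drawn from a density. Section 2.2 contains the whole proof. Section 2.3 is a supplement on models chosen after the data are seen. It assumes counts drawn from a density, and either positive parameters or fitted weights. Section 3 shows that the latter assumption cannot be dropped.

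## 2 Component Splitting

### 2.1 Notation and Definitions

Let $D_1,\dots,D_k$ be variables with finitely many states, at least two each, and let $X$ be the set of their joint states. The data $\mathbf D$ are given by real counts $n(\mathbf d)\ge0$, $\mathbf d\in X$, not all zero. A model $LC$ has weights $w_1,\dots,w_m>0$ with sum 1 and product distributions $f_l(\mathbf d)=\prod_j f_{lj}(d_j)$. Its distribution and log-likelihood are
$$q=\sum_l w_lf_l,\qquad LL(\mathbf D|LC)=\sum_{n(\mathbf d)>0}n(\mathbf d)\ln q(\mathbf d).$$
The log-likelihood is *maximal* when $q$ is proportional to $n$. A model that is not the best one with $m$ components is also not maximal in this sense.

As in [6], a *split* replaces one component $f_l$ by two components of weight $w_l/2$, whose factors lie within $\epsilon$ of those of $f_l$. We call $LC$ *improvable* if, for every $\epsilon>0$, some split $LC^*$ has $LL(\mathbf D|LC^*)>LL(\mathbf D|LC)$. If $LL(\mathbf D|LC)=-\infty$, any split into strictly positive components is an improvement. So we assume from now on that it is finite.

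Put $r=n/q$, with $r=0$ where $n=0$. Write $E_l$ for expectation under $f_l$, and put $c_l=E_l[r]$. We call $LC$ *balanced* if
$$E_l[r\mid D_A=\mathbf s]=c_l \tag{1}$$
for every $l$, every set $A$ of at most two variables, and every joint state $\mathbf s$ of these variables with $f_l(D_A=\mathbf s)>0$.

For $c_l>0$, the empirical distribution in component $l$, as defined in [6], is $rf_l/c_l$. Thus Equation 1 says that it has the same one- and two-variable marginals as $f_l$. Probability enters the argument of [6] only once, to obtain its Inequality 2, which says that the model is not balanced.

### 2.2 The Splitting Theorem

**Theorem 1** *For any data $\mathbf D$, a model whose log-likelihood is not maximal is improvable with probability 1. More precisely:*

*(i) every model that is not balanced is improvable;*

*(ii) for any $\mathbf D$ and $m$, a model whose parameters are drawn from a density is balanced with probability 0.*

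**Proof.** (i) The number $c_l$ is a weighted average over $\mathbf s$ of the left sides of Equation 1. So if the model is not balanced, there are $l$, $A$ and $\mathbf s$ with
$$E_l[r\mid D_A=\mathbf s]>c_l .$$

Let $\delta$ denote a point mass. Obtain $F_\alpha$ from $f_l$ by replacing the factor $f_{lj}$ with $(1-\alpha)f_{lj}+\alpha\delta_{s_j}$ for each $j\in A$. Then $F_0=f_l$ and $F_1=f_l(\,\cdot\mid D_A=\mathbf s)$. Since $f_{lj}(s_j)>0$, $F_\alpha$ is a product distribution for all small $\alpha$ of either sign.

For small $t>0$, split $f_l$ into $F_{\alpha_+}$ and $F_{\alpha_-}$, where
$$\alpha_\pm=t\pm\sqrt{t-t^2}.$$
These two numbers tend to 0 with $t$, and their mean and their mean square both equal $t$. As $F_\alpha$ is a polynomial of degree at most 2 in $\alpha$, it follows that
$$\tfrac12F_{\alpha_+}+\tfrac12F_{\alpha_-}=(1-t)F_0+tF_1. \tag{2}$$
Hence $LC^*$ has distribution $q+tw_l(F_1-F_0)$, and
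$$\frac{d}{dt}LL(\mathbf D|LC^*)\Big|_{t=0}=w_l\big(E_l[r\mid D_A=\mathbf s]-c_l\big)>0.$$

(ii) Fix a state $s$ of $D_1$. Then $E_1[r\mid D_1=s]-c_1$ is a rational function of the parameters. When all components coincide, it vanishes only if $f_{11}(s)$ is the relative frequency of $s$ in $\mathbf D$. So it is not identically zero, and its zeros form a null set. ■

Part (i) puts no restriction on the counts or on zero parameters. It therefore gives the theorem under every meaning of "probability 1" for which the step asserted in [6] is valid.

**Remark.** The conclusion also holds when $LC$ is fixed and the counts are drawn from a density on $(0,\infty)^X$. If some $f_{lj}(s)$ lies in $(0,1)$, then $E_l[r\mid D_j=s]=c_l$ is a nontrivial linear equation in the counts, so it fails with probability 1. Otherwise all components are point masses, with at least one at each point of $X$. If the log-likelihood is not maximal, some $\mathbf d,\mathbf d'$ differing in one variable have $r(\mathbf d')>r(\mathbf d)$. Splitting $\delta_{\mathbf d}$ into two copies of $(1-t)\delta_{\mathbf d}+t\delta_{\mathbf d'}$ then gives a positive derivative at $t=0$.

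### 2.3 Models That Depend on the Data

A model returned by a learning algorithm is not independent of the data. The next result covers such models. It is not used in the proof of Theorem 1.

We say that the weights are *fitted* if $c_1=\dots=c_m$. Since $c_l$ is the partial derivative of the log-likelihood with respect to $w_l$, this holds at every local maximum. It also holds at every fixed point of maximum likelihood EM, which replaces $w_l$ by $w_lc_l/\sum_{\mathbf d}n(\mathbf d)$.

**Theorem 2** *Let the counts be drawn from a density on $(0,\infty)^X$. With probability 1, the following holds for all models at once. If $LL(\mathbf D|LC)$ is not maximal, and either (a) all parameters are positive or (b) the weights are fitted, then $LC$ is improvable.*

The proof differentiates Equation 1 and counts dimensions, in the spirit of the classical Terracini lemma (see [2] for related tangency arguments on products). A *derivation* of a field is an additive map $\partial$ of the field to itself with $\partial(ab)=a\,\partial b+b\,\partial a$. We use two standard facts [7, Ch. VIII, §5]. If $K$ is finitely generated over $\mathbb Q$ with transcendence degree $\tau$, its derivations form a $K$-vector space of dimension $\tau$. Each of them extends to any finitely generated extension of $K$.

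**Proof.** There are countably many nonzero polynomials over $\mathbb Q$, and each vanishes on a null set. So with probability 1 the counts are algebraically independent. Fix such counts and a balanced model satisfying (a) or (b). Its log-likelihood is finite, so $q>0$. By Theorem 1(i), it suffices to show that $r$ is constant.

Let $K$ be the field generated by all $r(\mathbf d)$ and $c_l$, and let $\tau$ be its transcendence degree. Consider the $K$-vector spaces
$$I=\Big\{g\in K^X:\sum_{\mathbf d}g(\mathbf d)q(\mathbf d)=0\Big\},\qquad V=\{\partial r:\partial\text{ a derivation of }K\}.$$
The $K$-span of the numbers $q(\mathbf d)$ has dimension $|X|-\dim I$ and contains 1. So adjoining $|X|-\dim I-1$ numbers to $K$ gives a field containing the $|X|$ independent counts $r(\mathbf d)q(\mathbf d)$. Therefore
$$\dim I\le\tau-1. \tag{3}$$

Extend a derivation $\partial$ of $K$ to the field generated by $K$ and the parameters. Then $\partial f_l=f_l\mu_l$, where $\mu_l(\mathbf d)=\sum_j\partial f_{lj}(d_j)/f_{lj}(d_j)$ and terms with denominator 0 are omitted. Let $\chi$ be the indicator of an event $D_j=s$. Applying $\partial$ to $E_l[(r-c_l)\chi]=0$ gives
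$$E_l[(\partial r-\partial c_l)\chi]+E_l[(r-c_l)\chi\mu_l]=0.$$
The second term vanishes by Equation 1, because $\chi\mu_l$ is a sum of functions of at most two variables. Summing over $s$ gives $E_l[\partial r]=\partial c_l$. Thus $\partial r$ determines $\partial$ on $K$, and $\dim V=\tau$. Moreover, for $v\in V$ and also for $v=r$, we have
$$E_l\big[(v-E_l[v])\chi\big]=0\quad\text{for all }l\text{ and }\chi. \tag{4}$$

In each case we give a $K$-linear map $T$ that sends $V$ and $r$ into $I$ and annihilates only constants. Then $\dim T(V)\ge\tau-1$, so $T(V)=I$ by Inequality 3. From this we deduce $I=\{0\}$. It follows that $Tr=0$, so $r$ is constant.

(a) Fix $\mathbf z\in X$, let $\mathbf d^j$ be $\mathbf d$ with $d_j$ replaced by $z_j$, and put
$$(Tv)(\mathbf d)=\sum_j\big(v(\mathbf d)-v(\mathbf d^j)\big).$$
By positivity and Equation 4, $E_l[Tv]=\sum_j(E_l[v]-E_l[v\mid D_j=z_j])=0$ for every $l$, so $Tv\in I$. If $Tv=0$, then $v(\mathbf d)=v(\mathbf z)$ by induction on the number of positions where $\mathbf d$ and $\mathbf z$ differ. Since $(Tv)(\mathbf z)=0$, every member of $I=T(V)$ vanishes at $\mathbf z$. As $\mathbf z$ was arbitrary, $I=\{0\}$.

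(b) Here $E_l[v]$ belongs to $K$ and does not depend on $l$. Put $Tv=v-E_1[v]$. Equation 4 gives $(Tv)\chi\in I$ for every $\chi$, and summing over $s$ gives $Tv\in I$. So $I=T(V)$ is closed under multiplication by each $\chi$, and hence by the indicator of any point $\mathbf z$. Thus $g(\mathbf z)q(\mathbf z)=0$ for all $g\in I$ and all $\mathbf z$, and again $I=\{0\}$. ■

Theorem 2 has a consequence for integer counts. Fix $m$, and let $B$ be the set of positive frequency vectors that admit a balanced, non-maximal model satisfying (a) or (b). Scaling the counts does not affect these conditions, so the proof shows that $B$ is null in the probability simplex. Projections of semialgebraic sets are semialgebraic, and taking closures preserves their dimension [3, Ch. 2]. Hence the closure of $B$ is null too. By the strong law of large numbers, for independent sampling from almost any distribution on $X$, the conclusion of Theorem 2 for $m$ components holds almost surely from some sample size on.

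## 3 Examples

Two examples show the limits of these results. In both, the variables take the values $\pm1$ and all counts are positive. Write $d_A=\prod_{j\in A}d_j$. If a split changes $q$ by $\Delta$, then, since $(\ln x)''\le-1$ on $(0,1]$, the gain in log-likelihood is at most
$$\sum_{\mathbf d}r(\mathbf d)\Delta(\mathbf d)-\tfrac12\sum_{\mathbf d}n(\mathbf d)\Delta(\mathbf d)^2. \tag{5}$$

Suppose that $r$ is a constant plus a combination of monomials $d_A$ with $|A|\ge5$. Then no sufficiently small split of a uniform component helps. To see this, let the two new components have mean vectors $u\pm v$, and let $\rho$ be the largest of the numbers $|u_i|$ and $|v_iv_j|$, $i\ne j$. Up to a fixed factor, the coefficient of $d_A$ in $\Delta$, for $A\neq\emptyset$, is
$$\tfrac12\prod_{j\in A}(u_j+v_j)+\tfrac12\prod_{j\in A}(u_j-v_j).$$
This equals $u_i$ in degree 1 and $u_iu_j+v_iv_j$ in degree 2, and it is $O(\rho^3)$ in degree at least 5. So Expression 5 is at most $O(\rho^3)-\kappa\rho^2$ for some $\kappa>0$, which is not positive for small $\rho$.

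**Exceptional models exist.** Take $k=5$, $n(\mathbf d)=2+d_1\cdots d_5$ and a single uniform component. The log-likelihood is not maximal, and the model is not improvable. So "with probability 1" cannot be deleted from either theorem.

**Theorem 2 fails if neither (a) nor (b) is assumed.** Take $k=9$, and call $\mathbf d$ even or odd according as $d_1\cdots d_9$ is $1$ or $-1$. Let $n$ be any function close to 1 on odd vectors and close to 6 on even vectors. On odd vectors $d_A=-d_{A^c}$, so the monomials with $|A|\ge5$ form a basis of the functions there. Hence there is a function
$$g=2+\sum_{|A|\ge5}a_Ad_A,$$
close to $2+d_1\cdots d_9$, that agrees with $n$ on odd vectors.

The ratio $n/g$ equals 1 on odd vectors and is close to 2 on even ones. Its normalisation $q$ is therefore a mixture of the uniform distribution and point masses at the even vectors. For this model $r$ is proportional to $g$. So the log-likelihood is not maximal, and no small split of the uniform component helps.

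At an even vector, $r$ is strictly larger than at every vector differing in one variable. The point mass there is thus a local maximum of $\sum rf$ among product distributions $f$. A small split of it has $\sum r\Delta\le0$ and does not help either. We have found a non-improvable model for every $n$ in an open set.

## 4 Discussion

The simplification comes from Equation 2. The split in [6] is symmetric about the old parameters and preserves the one-variable marginals. That is why it needs a separate adjustment of those marginals, a contrast between four cells, and a choice of sign. Centring the split at $t$ lets the marginals and the dependence move together. It is then enough to find one cell where a conditional mean exceeds the overall mean.

The results concern the existence of an improving split. They give no lower bound on the gain, and so do not decide whether a penalised score increases on a given data set. Such a bound would be a natural next step.

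## References

[1] A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

[2] C. Bocci and L. Chiantini. On the identifiability of binary Segre products. arXiv:1105.3643, 2011.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] K. Fukumizu, S. Akaho, and S. Amari. Critical lines in symmetry of mixture models and its application to component splitting. In *Advances in Neural Information Processing Systems 15*, pages 889–896, 2002.

[5] G. Karčiauskas. *Learning with Hidden Variables: A Parameter Reusing Approach for Tree-Structured Bayesian Networks*. PhD thesis, Aalborg University, 2005.

[6] G. Karčiauskas, F. V. Jensen, and T. Kočka. Parameter reusing in learning latent class models. In *International Symposium on Artificial Intelligence and Mathematics*, 2004.

[7] S. Lang. *Algebra*. Revised third edition, Springer, 2002.

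[8] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11(1):86–94, 1983.

[9] Q. Liu, L. Wu, and D. Wang. Splitting steepest descent for growing neural architectures. arXiv:1910.02366, 2019.

[10] N. Ueda, R. Nakano, Z. Ghahramani, and G. E. Hinton. SMEM algorithm for mixture models. *Neural Computation*, 12(9):2109–2128, 2000.
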